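# M-matrices Mark the Computational Threshold for Bayesian Inference over DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure learning requires sampling from, and summing over, a posterior distribution on directed acyclic graphs (DAGs). The known general algorithms take exponential time, and the two classical tractable cases either fix the order of the nodes or allow one parent per node. We show that the M-matrix condition, which Bello, Aragam and Ravikumar introduced as the domain of their log-determinant acyclicity function, is a sharp computational threshold for this problem.

Let $A_{ij}$ be the probability that $i$ is a parent of $j$ when acyclicity is ignored. If the spectral radius of $A$ is at most one, we draw *exact* posterior samples in expected polynomial time and give a fully polynomial approximation scheme for the marginal likelihood. No spectral gap is needed, and neither in-degree nor treewidth is restricted. Both classical cases are included.

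Conversely, fix any matrix of upper bounds on expected numbers of parents. If its spectral radius exceeds one, then approximating the marginal likelihood is NP-hard even within an exponential factor. In particular, acyclic subgraphs can be counted approximately in digraphs of in-degree two, and not in digraphs of in-degree three unless NP = RP.

## 1 Introduction

A single estimated DAG says little about which of its edges and paths should be trusted. The Bayesian remedy is to average over DAGs [14]. For the usual decomposable scores, the posterior is obtained by letting every node choose its parents independently and then conditioning on the absence of cycles. All of the computational difficulty comes from this conditioning.

A separate line of work, begun by Zheng et al. [32], replaces acyclicity by a smooth penalty. Bello, Aragam and Ravikumar [4] proposed the penalty $h_{\mathrm{ldet}}(W)=-\log\det(I-W\circ W)$ and showed that it characterizes DAGs on the set where $I-W\circ W$ is an M-matrix. In their method, DAGMA, this set is the region in which a barrier function is well defined. They close by pointing to the uncertainty that remains about the edges of the returned graph.

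We show that the same set determines when this uncertainty can be computed. The link is to read $W\circ W$ as a matrix of edge probabilities.

**Contributions.**

1. We give an exact sampler with polynomial expected running time, and an approximation scheme for the marginal likelihood, on the whole M-matrix domain including its boundary (Theorem 1). For example, it suffices that each node have at most one parent *in expectation*.
2. We prove matching hardness. A budget on expected numbers of parents is tractable exactly when it defines a possibly singular M-matrix, unless NP = RP (Theorem 2). For $\Delta$ candidate parents, each included with probability $p$, the threshold is $p=1/\Delta$ for every $\Delta\ge2$, and the critical point is tractable (Theorem 3).
3. We give the log-det function a probabilistic meaning. Its value bounds the probability of acyclicity, and its gradient bounds the posterior probability of every ancestor relation (Section 3.1).
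4. We introduce a branching version of Wilson's spanning-tree algorithm (Section 4). A small reweighting of the scores, combined with linear algebra, keeps it polynomial on the boundary.

### 1.1 Related work

Exact edge posteriors and exact samples on $d$ nodes can be obtained in time $3^d\,\mathrm{poly}(d)$ [28, 29], and the base for sampling has been lowered to $2.829$ [18]. Polynomial algorithms are known when an order is given [7, 14], when each node has at most one parent [8, 23], and for graphs of bounded vertex cover number [17]. Markov chains are the usual practical tool [24], and rapid mixing is known under statistical assumptions that make the posterior concentrate [33]. We know of no earlier spectral criterion for tractability.

On the continuous side, Deng et al. [9] prove global convergence for two nodes, and Rey et al. [26] study the log-det landscape for nonnegative weights. Both concern point estimation.

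The closest algorithm to ours is Wilson's [31], which is the one-parent case of Algorithm 1. Gorodezky and Pak [15] extend it to hypergraphs in which every node must have *some* path to a root. Acyclicity requires that *every* backward path terminate. Partial rejection sampling [16] in its basic form needs dependent bad events to be disjoint, which fails for cycles once a node may have two parents.

We also borrow two general ideas. One is to discard part of a sample while keeping the rest exactly distributed [13]. The other is to bound a recursive sampler by a branching process [1].

Spectral conditions for sampling spin systems go back to Hayes [19], and the model for a sharp computational threshold is the Weitz–Sly theorem [30, 27]. The probability that a uniform random digraph is acyclic is known to change behavior at mean degree one [25].

**Remark 1.** The determinant $\det(I-A)$ is a signed sum over families of disjoint cycles. The inequality in Proposition 1(i) can therefore also be derived from Shearer's form of the local lemma [11]. That argument shows that DAGs exist, but it does not sample them or count them.

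## 2 Notation and background

**Notation.** Let $V=[d]$. We write $\rho(A)$ for the spectral radius of $A$ and $A_S$ for its principal submatrix on $S$. We also write $S-t=S\setminus\{t\}$ and $u(P)=\sum_{i\in P}u_i$. A digraph $G$ is identified with its parent sets $P_j\subseteq V-j$, and $G[S]$ is its subgraph induced on $S$. A node counts as its own ancestor, and $i\rightsquigarrow j$ means that $i$ is an ancestor of $j$. We use standard Perron–Frobenius theory [5].

A *model* assigns weights $w_j(P)\ge0$ to the parent sets of each node $j$. Typically $w_j(P)$ is a prior times a local marginal likelihood. The posterior is

$$\mu(G)\ \propto\ \mathbf 1\{G\text{ is a DAG}\}\prod_{j\in V}w_j(P_j).$$

Let $\pi_j$ be $w_j$ normalized to a probability distribution, and let $\pi=\bigotimes_j\pi_j$. For $S\subseteq V$ define

$$Z(S)=\pi\big(G[S]\text{ is a DAG}\big),\qquad Z=Z(V).$$

Let $\mu_S$ be the law of $(P_j)_{j\in S}$ under $\pi$, conditioned on $G[S]$ being a DAG. Then $\mu=\mu_V$, and the marginal likelihood equals $Z\prod_j\sum_Pw_j(P)$.

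The input lists the parent sets of positive weight, together with their rational weights. We assume $Z>0$. To test this, repeatedly remove a node that has a listed parent set consisting of nodes already removed. Then $Z>0$ if and only if every node is removed.

An *FPRAS* is a randomized algorithm that, given $\varepsilon\in(0,1)$, returns a number in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$ with probability at least $3/4$. Its running time is polynomial in the input size and $1/\varepsilon$.

We call a class of models *hard* if both of the following hold:

- For some $c>0$, approximating $Z$ within a factor $e^{cd}$ is NP-hard.
- Unless NP = RP, no polynomial-time algorithm samples within total variation distance $1/2$ of $\mu$.

## 3 A characterization of tractable posteriors via M-matrices

**Definition 1 (Parent matrix).** The parent matrix of a model is given by $A_{ij}=\pi_j(i\in P_j)$.

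This matrix is computed one node at a time, without regard to cycles. Its $j$th column sum is the expected number of parents of $j$ under $\pi_j$. If $W\circ W=A$, then $\rho(A)<1$ says exactly that $W$ lies in the domain $\mathbb W^{1}$ of [4]. The weaker condition $\rho(A)\le1$ says that $I-A$ is a possibly singular M-matrix.

**Theorem 1 (Tractability).** *For models with $\rho(A)\le1$, the following hold.*

1. *An exact sample from $\mu$ can be drawn in expected time polynomial in the input size.*
2. *There is an FPRAS for $Z$.*
3. *If $\rho(A)<1$, then after polynomial preprocessing each exact sample needs, in expectation, at most $d/(1-\rho(A))$ draws from the distributions $\pi_j$.*

A known order makes $A$ nilpotent. A limit of one parent makes every column sum at most one. Theorem 1 therefore contains both classical cases, for all weights.

For the converse, we consider classes defined by bounds on expected numbers of parents.

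**Definition 2 (Budget).** Let $B$ be a nonnegative rational $k\times k$ matrix. A model belongs to $\mathcal C(B)$ if its nodes can be given types in $[k]$ so that, under $\pi$, every node of type $b$ has at most $B_{ab}$ parents of type $a$ in expectation.

**Theorem 2 (Dichotomy).** *If $\rho(B)\le1$, then Theorem 1 applies to every model in $\mathcal C(B)$. If $\rho(B)>1$, then $\mathcal C(B)$ is hard.*

The threshold already appears in the simplest family. Let $\mathcal P(\Delta,p)$ consist of the models in which each node has at most $\Delta$ candidate parents, each included independently with probability $p$.

**Theorem 3 (Phase transition).** *Fix $\Delta\ge2$ and a rational $p\in(0,1)$.*

1. *If $p\Delta<1$, exact sampling in $\mathcal P(\Delta,p)$ takes $O(d)$ expected draws, and $Z$ has a deterministic fully polynomial approximation scheme.*
2. *If $p\Delta=1$, exact sampling takes $O(d^2)$ expected draws, and $Z$ has an FPRAS.*
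3. *If $p\Delta>1$, then $\mathcal P(\Delta,p)$ is hard.*

A digraph with edge set $E$ has $2^{|E|}Z$ acyclic edge subsets, where $Z$ is computed at $p=1/2$. This gives the following consequence.

**Corollary 1.** *The number of acyclic edge subsets, or equivalently of feedback arc sets, has an FPRAS on digraphs of maximum in-degree two. On digraphs of maximum in-degree three, approximating it within $e^{cd}$ is NP-hard for some $c>0$.*

### 3.1 Properties of the log-determinant

When $\rho(A)<1$, put $h(A)=-\log\det(I-A)$ and $N=(I-A)^{-1}$. Thus $h(W\circ W)=h_{\mathrm{ldet}}(W)$ and $N_{ij}=\partial h/\partial A_{ji}$.

**Proposition 1.** *If $\rho(A)<1$, then $Z>0$ holds automatically, and:*

(i) *$Z\ge e^{-h(A)}$, with equality when all parent sets have at most one element;*

(ii) *$\mu(i\rightsquigarrow j)\le N_{ij}$ for all $i,j$;*

(iii) *$\mu(P_j=P)\le N_{jj}\,\pi_j(P)$ for all $j$ and $P$.*

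The models in the domain also form a variational family for posteriors outside it.

**Corollary 2.** *Let $\tilde w$ be arbitrary weights, and let $\pi$ be a model with $\rho(A)<1$ and posterior $\mu$. Then*

$$\log\sum_{G\text{ a DAG}}\ \prod_j\tilde w_j(P_j)\ \ge\ \mathbb E_{\mu}\Big[\sum_j\log\frac{\tilde w_j(P_j)}{\pi_j(P_j)}\Big]-h(A).$$

So the log-det penalty with coefficient one yields a valid evidence lower bound. By Theorem 1, the expectation in it can be estimated from exact samples.

### 3.2 Why the theorem cannot be extended

**Argument (i). There is no room above one.** An exponentially small excess over one expected parent already makes the problem hard.

**Proposition 2.** *The class of models in which every parent set has at most two elements, and every column sum of $A$ is at most $1+2^{-d}$, is hard.*

**Argument (ii). Optimization remains hard inside the domain.** Finding a minimum feedback arc set is NP-hard on digraphs of in-degree two [3, Corollary 3], which lie on the tractable side of Corollary 1. This difficulty persists away from the boundary.

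**Proposition 3.** *Finding a DAG of largest posterior probability is NP-hard for models with $\rho(A)\le5/6$.*

## 4 Sampling

The basic routine generates the ancestors of a node $t$ within a set $S\ni t$. It draws the parents of $t$ and then generates their ancestors as though $t$ were absent. If any of these ancestors has chosen $t$ as a parent, it starts again.

> **Algorithm 1.** $\mathrm{Grow}(S,t)$
>
> 1. Draw a fresh $P_t\sim\pi_t$ and set $K\leftarrow\{t\}$.
> 2. For each $i\in P_t$ in increasing order: if $i\in S\setminus K$, set $K\leftarrow K\cup\mathrm{Grow}(S\setminus K,i)$.
> 3. If $t\in P_j$ for some $j\in K$, discard the parent sets of $K$ and go to line 1.
> 4. Return $K$ with its parent sets.

> **Algorithm 2.** $\mathrm{Sample}(S)$, given an order of the nodes
>
> While $S\ne\emptyset$: let $t$ be the first node of $S$, run $K\leftarrow\mathrm{Grow}(S,t)$, output the parent sets of $K$, and set $S\leftarrow S\setminus K$.

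An execution of line 1, at any depth of the recursion, is a *draw*. A pass through lines 1–3 is a *trial*. Correctness does not depend on $\rho(A)$.

**Lemma 1.** *$\mathrm{Grow}(S,t)$ terminates almost surely. Its output has the law, under $\mu_S$, of the ancestors of $t$ in $G[S]$ together with their parent sets. Each of its trials succeeds with probability $Z(S)/Z(S-t)$. For any order, $\mathrm{Sample}(S)$ has law $\mu_S$.*

To measure the work done by $\mathrm{Grow}(S,t)$, place one *token* on $t$. Whenever a set $P$ is drawn at a node $j$, remove one token from $j$ and add one to each node of $P\cap S$. Here $S$ always denotes the set of the outermost call.

**Lemma 2.** *Token counts never become negative. Moreover, suppose that $u\ge0$ and costs $c_j(P)\ge0$ satisfy*

$$\mathbb E_{P\sim\pi_j}\big[u(P\cap S)+c_j(P)\big]\le u_j\qquad(j\in S).\tag{1}$$

*Let $M$ be the total $u$-weight of the tokens left at the end. Then*

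$$\mathbb E[\text{total cost of all draws}]+\mathbb E[M]\le u_t.$$

Lemma 2 is enough when $\rho(A)$ is bounded away from one. Near the boundary, the number of draws can be exponential in the input size, even with one parent per node. We therefore count only the draws that branch.

Call a draw *branching* if $|P\cap S|\ge2$, and let $b$ be the sum of $|P\cap S|$ over all branching draws of $\mathrm{Grow}(S,t)$. A small change of weights keeps $b$ small.

**Lemma 3.** *Let $u>0$ on a set $C\subseteq V$ satisfy $u^\top A_C\le u^\top$. Call $P$ light for $j$ if $u(P\cap C)\le u_j/2$, and define*

$$\pi'_j(P)\ \propto\ (1+1/d)^{\mathbf 1\{P\text{ is light for }j\}}\,\pi_j(P)\qquad(j\in C).\tag{2}$$

*If $S\subseteq C$ and $t$ minimizes $u$ on $S$, then $\mathrm{Grow}(S,t)$ run with $\pi'$ has $\mathbb E[b]\le4(d+1)$.*

Between branching draws the algorithm performs loop-erased random walks. The outcome of such a walk can be generated without following it.

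**Lemma 4.** *For any model, $\mathrm{Grow}(S,t)$ can be simulated, with the same joint law of its output and $b$, in time $(1+b)$ times a polynomial in the input size.*

> **Algorithm 3.** Exact sampling for $\rho(A)\le1$
>
> For each strongly connected component $C$ of the digraph $\{i\to j:A_{ij}>0\}$:
>
> 1. Compute $u>0$ with $u^\top A_C\le u^\top$, and form $\pi'$ as in (2).
> 2. Run $\mathrm{Sample}(C)$ with $\pi'$, in increasing order of $u$, using the simulation of Lemma 4.
> 3. If $\ell$ of the resulting parent sets are light, accept them with probability $(1+1/d)^{-\ell}$. Otherwise return to step 2.

### 4.1 Practical considerations

1. The condition $\rho(A)\le1$ can be checked from the local scores before any sampling.
2. Algorithms 1 and 2 access the model only through draws from the $\pi_j$. The parent sets need not be listed.
3. If all column sums are at most $r<1$, then (1) holds with $u\equiv1$ and $c\equiv1-r$. Hence $\mathrm{Grow}(V,t)$ produces an exact posterior sample of the ancestral graph of $t$ in at most $1/(1-r)$ expected draws, however large $d$ is.

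## 5 Final remarks

Our results concern computation, and the hardness statements are worst-case. An individual model with $\rho(A)>1$ may still be easy.

The condition $\rho(A)\le1$ is also a real restriction. With strongly informative data and no knowledge of the order, unconstrained regressions tend to select whole Markov blankets, and the condition will often fail. It does allow arbitrarily strong and numerous edges between known tiers. Appendix B extends the sampler to arbitrary dependence inside small modules.

We report no experiments. How well the bound in Corollary 2 performs as a training objective, and whether Theorem 1(2) can be made deterministic, remain open.

---

# Supplementary material

## A Detailed proofs

The theorems are deduced from Lemmas 1–4. The lemmas are proved in A.4–A.7, independently of the theorems.

### A.1 Proof of Theorem 1

**Item 1.** Every cycle of positive probability lies in one strongly connected component $C$ of the support of $A$. Hence $\mu=\bigotimes_C\mu_C$.

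Each $A_C$ is irreducible or a $1\times1$ zero matrix, and $\rho(A_C)\le1$. If $I-A_C$ is invertible, then $\rho(A_C)<1$, and we take $u^\top=\mathbf 1^\top(I-A_C)^{-1}$. Otherwise $\rho(A_C)=1$, and the left kernel of $I-A_C$ is spanned by a positive vector $u$. In both cases Gaussian elimination finds a rational $u>0$ with $u^\top A_C\le u^\top$.

By Lemma 1, step 2 of Algorithm 3 produces a sample whose law is proportional to $(1+1/d)^{\ell}\mu_C$. An accepted sample therefore has law $\mu_C$. The acceptance probability is at least $(1+1/d)^{-d}\ge1/e$.

Step 2 makes at most $|C|$ outermost calls to Grow. Each starts at a minimizer of $u$ on the remaining set, so each takes expected polynomial time by Lemmas 3 and 4. Repetitions are independent, and their expected number is at most $e$.

**Item 2.** We use the standard product estimator, as in [20]. For $z\ge0$ let

$$Y(z)=\sum_{G\text{ a DAG}}\ \prod_j\big(\pi_j(P_j)+z\mathbf 1\{P_j=\emptyset\}\big).$$

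The model with these weights has parent matrix $A/(1+z)$, so Item 1 samples its posterior $\mu^z$. We have

$$z^d\le Y(z)\le(1+z)^d,\qquad 0\le Y(z)-Z\le(1+z)^d-1.$$

The first lower bound is the term of the empty graph. Both upper bounds follow by summing over all digraphs.

Let $\zeta=\prod_j\min\{\pi_j(P):\pi_j(P)>0\}$, so that $\zeta\le Z$. Set $z_0=10d/\varepsilon$ and $z_{k+1}=z_k/(1+1/d)$. Stop at the first $L$ with $z_L\le\varepsilon\zeta/(20d)$. Then $L=O(d\log(2d/\varepsilon\zeta))$ is polynomial, and

$$z_0^d\le Y(z_0)\le e^{\varepsilon/10}z_0^d,\qquad Z\le Y(z_L)\le(1+\varepsilon/10)Z.$$

Under $\mu^{z_k}$, the variable

$$X_k=\prod_{j:P_j=\emptyset}\frac{\pi_j(\emptyset)+z_{k+1}}{\pi_j(\emptyset)+z_k}$$

has mean $Y(z_{k+1})/Y(z_k)$ and lies in $[1/e,1]$. Its relative variance is therefore at most $e-1<2$.

For each $k<L$, average $n=\lceil64L/\varepsilon^2\rceil$ independent copies of $X_k$. The product of these averages has mean $Y(z_L)/Y(z_0)$ and relative variance at most $(1+2/n)^L-1\le\varepsilon^2/16$. By Chebyshev's inequality, its relative error is at most $\varepsilon/2$ with probability at least $3/4$. Multiplying by $z_0^d$ gives the required estimate.

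**Item 3.** Let $N^S=(I-A_S)^{-1}=\sum_{n\ge0}A_S^n$. Its entries increase with $S$. Fix $i\in S$. Since $N^SA_S+I=N^S$, condition (1) holds with $u_j=N^S_{ij}$ and $c_j=\mathbf 1\{j=i\}$. Lemma 2 gives

$$\mathbb E[\text{number of draws at }i\text{ during }\mathrm{Grow}(S,t)]\le N^S_{it}.\tag{3}$$

Put $V_1=V$. Let $t_k$ minimize the column sum of $N^{V_k}$, and put $V_{k+1}=V_k-t_k$. The smallest column sum of a nonnegative matrix is at most its spectral radius, so

$$\sum_iN^{V_k}_{it_k}\le\frac1{1-\rho(A_{V_k})}\le\frac1{1-\rho(A)}.$$

Run Algorithm 2 in the order $t_1,\dots,t_d$. An outermost call at $t_k$ has $S\subseteq V_k$, so by (3) it makes at most $1/(1-\rho(A))$ draws in expectation. There are at most $d$ such calls. ∎

### A.2 Proof of Theorem 2

Let $\tau(i)$ be the type of node $i$. For $r>\rho(B)$, the vector $v^\top=\mathbf 1^\top(rI-B)^{-1}$ is positive and satisfies $v^\top B\le rv^\top$. Then $u_i=v_{\tau(i)}$ satisfies $u^\top A\le ru^\top$, so $\rho(A)\le r$. Thus $\rho(A)\le\rho(B)$, which proves the first claim.

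For hardness we use the following result [6]. There are rational constants $\beta,\gamma\in(0,1)$ such that, for graphs $H$ on $n$ vertices with maximum degree at most three, it is NP-hard to distinguish independence number $\alpha\le\beta n$ from $\alpha\ge(\beta+2\gamma)n$. Replacing vertices by twins, as we do below, is a standard device for the hard-core model (see [22]).

**Amplifiers.** An *amplifier* is a finite rooted tree with the following properties:

- Its edges point toward the root and are present independently, with rational probabilities in $(0,1)$.
- Some of its leaves are marked, and the expected number of marked leaves connected to the root exceeds one.

Suppose $\rho(B)>1$. Since $\limsup_g(\operatorname{Tr}B^g)^{1/g}=\rho(B)$, there are a type $a$ and an integer $g\ge1$ with $(B^g)_{aa}>1$. Fix an integer $\Delta$ larger than every entry of $B$.

Build a tree of depth $g$ whose root has type $a$. Each node of type $b$ at depth less than $g$ receives $\Delta$ new candidate parents of each type $c$ with $B_{cb}>0$, each present with probability $B_{cb}/\Delta$. Mark the nodes of type $a$ at depth $g$. The expected number of marked nodes connected to the root is $(B^g)_{aa}$, so this is an amplifier $T_1$.

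Obtain $T_{\ell+1}$ from $T_\ell$ by rooting a new copy of $T_1$ at each marked leaf, keeping only the marks of the new copies. The number of marked leaves of $T_\ell$ connected to the root is generation $\ell$ of a Galton–Watson process. Its offspring generating function $F$ has $F(0)>0$ and $F'(1)>1$. Its extinction probability $q$ therefore lies in $(0,1)$, and the iterates of $F$ satisfy [2, Chapter I]

$$F^{\circ\ell}(s)\to q\qquad\text{for every }s\in[0,1).\tag{4}$$

**Construction.** Let $\kappa=\log(1/q)$. Choose an integer $m$ with $\log2\le m\kappa\gamma/4$. Choose $r\ge1$ such that $T_r$ has at least $3m$ marked leaves. Let $s<1$ be the probability that some edge of $T_r$ is absent. By (4), we can choose $\ell$ with

$$F^{\circ\ell}(0)\ge e^{-\kappa(1+\gamma/4)},\qquad F^{\circ\ell}(s)\le e^{-\kappa(1-\gamma/4)}.\tag{5}$$

None of these constants depends on $H$.

Replace each vertex of $H$ by $m$ *terminals*. For a terminal $x$, let $\Gamma(x)$ be the set of terminals of the neighboring vertices, so that $|\Gamma(x)|\le3m$.

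Root a private copy of $T_{\ell+r}$ at $x$. It consists of $T_\ell$ with a copy of $T_r$ at each marked leaf. In each of these copies of $T_r$, identify $|\Gamma(x)|$ marked leaves with the distinct elements of $\Gamma(x)$. The other leaves have no parents.

No parallel edges arise, because leaves with a common child lie in the same copy of $T_r$. Roots and marked leaves have the same type, so the model lies in $\mathcal C(B)$. It has $d\le C_0n$ nodes for a constant $C_0$, and each node has a bounded number of parent sets.

**Analysis.** Let $Q_x\subseteq\Gamma(x)$ be the set of terminals connected to $x$ within the tree of $x$. The sets $Q_x$ are independent. The graph $G$ is a DAG if and only if the digraph on the terminals with parent sets $Q_x$ is a DAG.

If no marked leaf of $T_\ell$ is connected to $x$, then $Q_x=\emptyset$. If one is connected and its copy of $T_r$ has all its edges, then $Q_x=\Gamma(x)$. Therefore

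$$\pi(Q_x=\emptyset)\ge F^{\circ\ell}(0),\qquad\pi(Q_x\ne\Gamma(x))\le F^{\circ\ell}(s).$$

Fix a maximum independent set of $H$. If $Q_x=\emptyset$ for all terminals of the other $n-\alpha$ vertices, then $G$ is a DAG. By (5),

$$Z\ge\exp\{-m\kappa(n-\alpha+\gamma n/4)\}.\tag{6}$$

Let $J(G)$ be the set of vertices of $H$ that have a terminal $x$ with $Q_x=\Gamma(x)$. If $G$ is a DAG, then $J(G)$ is independent, since two adjacent members would create a cycle. Every terminal of a vertex outside $J(G)$ has $Q_x\ne\Gamma(x)$.

There are at most $2^n\le e^{m\kappa\gamma n/4}$ possible values of $J(G)$. Summing over them and using (5) gives, for $y\ge0$,

$$\pi\big(G\text{ is a DAG},\ |J(G)|\le\alpha-y\big)\le\exp\{-m\kappa(n-\alpha+y-\gamma n/2)\}.\tag{7}$$

Taking $y=0$ and combining with (6),

$$\Big|\,n+\frac{\log Z}{m\kappa}-\alpha\,\Big|\le\frac{\gamma n}2.$$

Put $c=m\kappa\gamma/(4C_0)$. An approximation of $Z$ within $e^{cd}$ determines $\alpha$ within $3\gamma n/4$, and so decides the gap problem.

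Taking $y=\gamma n$ in (7) and dividing by (6),

$$\mu\big(|J(G)|\le\alpha-\gamma n\big)\le e^{-m\kappa\gamma n/4}\le2^{-n}.$$

A sampler within total variation distance $1/2$ therefore finds an independent set larger than $\alpha-\gamma n$ with probability at least $1/2-2^{-n}$. Such a set can be verified. This decides the gap problem with one-sided error, so NP = RP. ∎

### A.3 Proof of Theorem 3

All column sums of $A$ are at most $p\Delta$, so $\rho(A)\le p\Delta$.

**Item 1.** The sampling bound is Theorem 1(3). For counting we enumerate short executions, in the manner of [12].

Write $Z=\prod_tZ([t])/Z([t-1])$. By Lemma 1, the $t$th factor is the probability that the first trial of $\mathrm{Grow}([t],t)$ succeeds. Its reciprocal is the expected number of draws at $t$. By (3), the factor is thus at least $1/N_{tt}\ge1-p\Delta$.

If the call makes more than $n$ draws, then a token remains after the first $n$. Those draws then contain at least $n$ elements in total. By Hoeffding's inequality, this has probability at most

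$$\Pr[\mathrm{Bin}(n\Delta,p)\ge n]\le e^{-2n(1-p\Delta)^2/\Delta}.$$

Choose $n=O(\log(2d/\varepsilon))$ so that this is at most $\varepsilon(1-p\Delta)/d$. Enumerate the at most $2^{\Delta n}$ executions of the first trial that use at most $n$ draws, and add the probabilities of the successful ones. This underestimates each factor by a relative error of at most $\varepsilon/d$. The product lies in $[(1-\varepsilon)Z,Z]$.

**Item 2.** The FPRAS is Theorem 1(2). For sampling, note that $\pi_j(\emptyset)\ge(1-1/\Delta)^\Delta\ge1/4$. Multiply the weight of $\emptyset$ at every node by $1+1/d$. The new column sums are at most $4d/(4d+1)$, so a sample costs at most $d(4d+1)$ expected draws.

If the sample has $\ell$ empty parent sets, accept it with probability $(1+1/d)^{-\ell}\ge1/e$. An accepted sample has law $\mu$.

**Item 3.** A root with $\Delta$ marked candidate parents, each present with probability $p$, is an amplifier. With this choice of $T_1$, the construction in A.2 lies in $\mathcal P(\Delta,p)$, and its analysis is unchanged. ∎

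### A.4 Proof of Lemma 1

We first record a chain rule. Sample from $\mu_S$, and reveal the set $K$ of ancestors of some node in $G[S]$, together with their parent sets. The revealed event depends only on $(P_j)_{j\in K}$.

No edge enters $K$ from $S\setminus K$. Hence $G[S]$ is a DAG if and only if both $G[K]$ and $G[S\setminus K]$ are. The remaining parent sets therefore have conditional law $\mu_{S\setminus K}$.

Moreover, a directed path in $G[S]$ that meets $K$ must start in $K$. So for $i\in S\setminus K$, the ancestors of $i$ outside $K$ are exactly its ancestors in $G[S\setminus K]$.

We now induct on $|S|$. The recursive calls in a trial use subsets of $S-t$, and there are none if $S=\{t\}$. By induction and the chain rule, given $P_t$ they generate the ancestors of $P_t\cap S$ in $G[S-t]$ under $\mu_{S-t}$. One trial thus generates the ancestors $K$ of $t$ in $G[S]$, with their parent sets, under $\pi_t\otimes\mu_{S-t}$.

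Under this law every cycle of $G[S]$ passes through $t$. Such a cycle exists if and only if $t\in P_j$ for some $j\in K$. So the trial succeeds exactly when $G[S]$ is a DAG, which has probability $Z(S)/Z(S-t)>0$. Conditioning $\pi_t\otimes\mu_{S-t}$ on this event gives $\mu_S$.

Trials are independent, which proves the claims about Grow. The claim about Sample follows from the chain rule. ∎

### A.5 Proof of Lemma 2

Fix a node $j$. The first draw of the outermost call uses the initial token. To every other draw at $j$ we assign an earlier draw whose set contains $j$:

- If the draw opens a call at $j$, assign the current draw of the caller.
- If it follows a failed trial at $j$, assign a draw from that trial whose set contains $j$. Line 3 guarantees that one exists.

While a call at $j$ is active, $j$ is excluded from the sets passed to its subcalls. Calls at $j$ are therefore never nested.

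Draws assigned by the first rule occur while no call at $j$ is active, and each directly opens at most one call at $j$. Draws assigned by the second rule occur while a call at $j$ is active, and distinct trials at $j$ occupy disjoint intervals of time. The assignment is thus injective, so the count at $j$ never becomes negative.

Let $M_n$ be the $u$-weight of the tokens after $n$ draws, and let $R_n$ be the cost so far. Keep both constant after termination. The node $j$ of the next draw is determined by the past, and the draw changes $M_n+R_n$ by

$$u(P\cap S)+c_j(P)-u_j.$$

By (1), $M_n+R_n$ is a nonnegative supermartingale started at $u_t$. Fatou's lemma completes the proof. ∎

### A.6 Proof of Lemma 3

Scale $u$ so that $u_t=1$. Then $u\ge1$ on $S$. Fix $j\in S$, and let $\lambda$ and $\lambda'$ be the probabilities of a light set under $\pi_j$ and $\pi'_j$. They satisfy $\lambda'=(d+1)\lambda/(d+\lambda)$.

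The variable $\xi=u(P\cap C)-u_j$ has $\mathbb E_{\pi_j}\xi\le0$, and $\xi\le-u_j/2$ on light sets. Hence

$$\mathbb E_{\pi'_j}\xi=\frac{d\,\mathbb E_{\pi_j}\xi+\mathbb E_{\pi_j}[\xi\mathbf 1_{\text{light}}]}{d+\lambda}\le-\frac{u_j\lambda}{2(d+\lambda)}=-\frac{u_j\lambda'}{2(d+1)}.$$

We always have $u(P\cap S)\le u(P\cap C)$. If $P$ is not light and $P\cap S=\emptyset$, the difference exceeds $u_j/2$. It follows that

$$\mathbb E_{\pi'_j}u(P\cap S)\le u_j-\frac{u_j\lambda'}{2(d+1)}-\frac{u_j}2\,\pi'_j(P\text{ not light},\,P\cap S=\emptyset)\le u_j-\frac{\pi'_j(P\cap S=\emptyset)}{2(d+1)}.$$

So (1) holds for $\pi'$ with $c_j(P)=\mathbf 1\{P\cap S=\emptyset\}/(2d+2)$. Let $D$ count the draws with $P\cap S=\emptyset$. Lemma 2 gives $\mathbb E D\le2(d+1)$ and $\mathbb E M\le1$.

The number of tokens left at the end is

$$1-D+\sum_{\text{branching draws}}(|P\cap S|-1)\ \ge\ 1-D+b/2.$$

This number is at most $M$, because every token has weight at least one. Thus

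$$\mathbb E b\le2(\mathbb E D+\mathbb E M-1)\le4(d+1).\qquad∎$$

### A.7 Proof of Lemma 4

Divide the draws into consecutive *phases*. Suppose that a phase begins with a draw in the call $\mathrm{Grow}(U,v_0)$. It continues as long as the draws satisfy $P\cap S=\{i\}$ with $i\in U$. The first draw that does not is the last draw of the phase. The *depth* of the phase is the recursion depth of the call $\mathrm{Grow}(U,v_0)$, a number in $[d]$.

**The state after a phase.** During the phase, the active calls from $v_0$ onward form a path $v_0,\dots,v_r$ of distinct nodes, with $P_{v_a}\cap S=\{v_{a+1}\}$ for $a<r$. Suppose that $v_r$ draws a set with $P\cap S=\{i\}\subseteq U$.

- If $i$ is not on the path, a call at $i$ opens and the path grows.
- If $i=v_a$, the calls at $v_r,\dots,v_{a+1}$ return, the trial at $v_a$ fails, and the next draw is at $v_a$.

The nodes of successive draws thus form a Markov chain on $U$. At $j$ the chain draws $P\sim\pi_j$, moves to $i$ if $P\cap S=\{i\}\subseteq U$, and otherwise stops.

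When it stops, the active path is the loop erasure of its trajectory, and each node of the path holds its last draw. All other draws of the phase have been discarded. It is therefore enough to generate this path and these parent sets.

**Generating the state.** Take a DAG of positive probability. Every nonempty subset of $U$ contains a node that has no parent in that subset. So the chain has no closed class, and it stops almost surely.

We use the Laplacian description of loop-erased walk [21]. Suppose that $v_0,\dots,v_a$ and the parent sets of $v_0,\dots,v_{a-1}$ have been generated. Let $e_i$ be the probability that the chain started at $i$ stops without visiting $\{v_0,\dots,v_a\}$, with $e_i=0$ on that set. The other values solve a linear system of order at most $d$, which is nonsingular because there is no closed class.

Choose $P_{v_a}=P$ with probability proportional to

$$\pi_{v_a}(P)\cdot\begin{cases}e_i&\text{if }P\cap S=\{i\}\subseteq U,\\1&\text{otherwise.}\end{cases}\tag{8}$$

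In the first case set $v_{a+1}=i$ and continue. In the second case the phase ends.

To verify (8), assume inductively that the trajectory after the last visit to $v_{a-1}$ is the chain from $v_a$ conditioned to avoid $v_0,\dots,v_{a-1}$. For $a=0$ this is the whole trajectory, with no conditioning. Split it at its last visit to $v_a$.

Summing over the part before that visit gives a factor that depends neither on the last draw $P$ at $v_a$ nor on the continuation. The continuation must avoid $v_0,\dots,v_a$. This gives (8) and also the induction hypothesis for $a+1$.

A phase therefore needs at most $d$ linear systems. Their coefficients are sums of input probabilities, so all numbers have polynomial length. A choice from a listed rational distribution takes expected polynomial time with fair bits. The bookkeeping before the next phase is also polynomial. Every branching draw ends a phase, so the simulation generates all of them.

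**Counting phases.** Call a phase *fresh* if at least one of the following holds:

- It is the first phase.
- It opens a call whose caller's current draw is branching.
- The previous phase ended with a branching draw.

There are at most $1+b+b/2$ fresh phases.

Consider a phase that is not fresh. The previous phase, with set $U$ and path $v_0,\dots,v_r$, ended with a nonbranching draw, and this draw contained no element of $U$. All the calls at $v_r,\dots,v_0$ therefore returned.

The present phase cannot open a new call. Its caller would have to be a call that was active throughout the previous phase and is now making a further subcall from the same draw. That draw would be branching, and the phase would be fresh. So the present phase begins by repeating a trial in one of these still active calls, and its depth is strictly smaller than that of the previous phase.

Each fresh phase is thus followed by at most $d-1$ consecutive phases that are not fresh. The total number of phases is at most $d(1+3b/2)$. ∎

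### A.8 Proof of Proposition 1

If $Z=0$, the test in Section 2 stops with a nonempty set $S$ in which every node almost surely has a parent in $S$. All column sums of $A_S$ are then at least one, so $\rho(A)\ge1$. Hence $\rho(A)<1$ implies $Z>0$.

By Lemma 1, the expected number of draws at $t$ in $\mathrm{Grow}(S,t)$ is $Z(S-t)/Z(S)$. By (3) and Cramer's rule,

$$\frac{Z(S-t)}{Z(S)}\le N^S_{tt}=\frac{\det(I-A_{S-t})}{\det(I-A_S)}.\tag{9}$$

Multiplying (9) over $S=[t]$ for $t=1,\dots,d$ gives $Z\ge\det(I-A)$.

If all parent sets have at most one element, then distinct cycles of $G$ are vertex-disjoint. Inclusion–exclusion over cycles then coincides with the cycle expansion of $\det(I-A)$. This proves (i).

The call $\mathrm{Grow}(V,j)$ can return $i$ only if it makes a draw at $i$. So (ii) follows from Lemma 1 and (3).

Finally, $\mu(P_j=P)\le\pi_j(P)Z(V-j)/Z$, and (9) gives (iii). ∎

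### A.9 Proof of Proposition 2

Take a model in $\mathcal P(2,3/4)$ on $n$ nodes. Put $d=2n$ and $\eta=2^{-d}$. For each node $j$, add a node $j'$ whose parent set is always $\{j\}$. Let $j$ choose $\{j'\}$ with probability $1-\eta$, and otherwise follow its original distribution. All column sums are at most $1+\eta/2$.

Choosing $\{j'\}$ always creates a cycle. So $Z$ is multiplied by $\eta^n$, and the posterior on the original nodes is unchanged. The claim follows from Theorem 3(3). ∎

### A.10 Proof of Proposition 3

Minimum feedback arc set is NP-hard [10]. Given a digraph on $n$ nodes, replace each edge by a path of $L$ edges, where $L=O(\log n)$ satisfies $n^{1/L}\le5/4$. This preserves the minimum size of a feedback arc set.

It also replaces the spectral radius of the adjacency matrix, which is at most $n$, by its $L$th root. Include each edge independently with probability $2/3$. Then $\rho(A)\le5/6$.

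The posterior probability of a DAG with $k$ edges is proportional to $2^k$. A most probable DAG is therefore the complement of a minimum feedback arc set. ∎

### A.11 Proof of Corollary 2

By Jensen's inequality, the left side is at least $\mathbb E_\mu\log\big(\prod_j\tilde w_j(P_j)/\mu(G)\big)$. Substitute $\mu(G)=\prod_j\pi_j(P_j)/Z$, and use $\log Z\ge-h(A)$ from Proposition 1(i). ∎

## B Additional discussion

**Strong dependence inside modules.** Partition $V$ into modules $C_1,\dots,C_k$. For $a\ne b$, let $\bar A_{ab}$ be the probability under $\mu_{C_b}$ that some node of $C_b$ has a parent in $C_a$. Set $\bar A_{bb}=0$, so that edges inside a module are not counted.

**Proposition 4.** *If $\rho(\bar A)<1$, then $\mu$ can be sampled exactly with at most $k/(1-\rho(\bar A))$ expected draws from the laws $\mu_{C_b}$.*

*Proof.* The posterior is $\bigotimes_b\mu_{C_b}$ conditioned on acyclicity. Run Algorithms 1 and 2 with modules in place of nodes. A draw at $b$ is a sample from $\mu_{C_b}$, and the parents of $b$ are the other modules that contain a parent of one of its nodes. In line 3, reject when the graph on the union of the modules in $K$ has a cycle.

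The chain rule in A.4 is unchanged. In a trial at $t$, every cycle on the modules of $S$ meets $C_t$, and so lies in the modules of $K$. Hence Lemma 1 holds.

Such a cycle cannot stay inside $C_t$. Every failed trial therefore contains a draw that has $t$ as a parent, which is all that the proof of Lemma 2 needs. The proof of Theorem 1(3) now applies with $\bar A$ in place of $A$. ∎

For modules of bounded size, the laws $\mu_{C_b}$ and the matrix $\bar A$ can be computed by enumeration in polynomial time.
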